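# Identified but Unlearnable: Causal Inference in the Limit in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Two proxies for a latent confounder identify causal effects nonparametrically, given a completeness condition (Kuroki and Pearl, 2014; Miao et al., 2018). So does a complete instrument (Newey and Powell, 2003). Genin (2021) warned that an identified causal question need not have a consistent method, although he found one for confounded linear, non-Gaussian models. This paper shows that the warning applies to proxies and instruments. With binary causal variables, any finite number of complete proxies and bounded bridge functions, *no* method converges to the Markov equivalence class, or even to the sign of the average treatment effect. We determine exactly when proxies distinguish two fully specified causal models in the limit. Moreover, every estimator that is consistent for finite-valued confounders has, in some identified model, every point of Manski's no-assumptions interval as a subsequential limit. Nonparametric instrumental regression has no consistent estimator either. Two positive results mark the boundary. Identifiability does entail learnability in polynomial structural equation models with latent variables, and a *known* bound on the bridge function restores consistent estimation of average effects.

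## 1 Introduction

An identifiability theorem says that the observed distribution determines the answer to a causal question. It does not say that the answer can be approached from finite samples. Genin [2021] stresses this distinction for linear, non-Gaussian acyclic models (LiNGAMs) with latent confounders. He proves that causal ancestry in these models is not *statistically decidable*: no consistent method bounds its chance of error at every sample size. But he also proves that ancestry is *decidable in the limit*: some method converges to the truth in every model. That leaves open whether a standard identification strategy can fail even this weakest requirement.

For regression it cannot. Stone [1977] showed that a regression function can be estimated consistently without smoothness assumptions. When the confounder is latent, the main nonparametric substitutes for regression are proxies [Kuroki and Pearl, 2014, Miao et al., 2018, Cui et al., 2024] and instruments [Newey and Powell, 2003]. We show that Stone's theorem has no analogue for either.

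The failure for proxies is severe. Suppose we are given two fully specified models for a binary treatment and outcome, with average effects above $0.49$ and below $-0.49$. We are told that one of them is true, and that the proxies identify which. Only the way the proxies are generated is unknown. The two models can be chosen so that no method converges to the right one. The same is true for any two causal graphs that are not Markov equivalent, such as $I\to X\to Y$ and $I\to X\leftarrow Y$. Table 1 collects the results.

Table 1: Identified Targets and Their Learnability

| Setting | Target | Consistent method? |
| --- | --- | --- |
| Polynomial mechanisms, independent noise | any tame, identified question | yes (Theorem 3.1) |
| Proxies of known strength | average effect | yes (Theorem 5.2) |
| Proxies of unknown strength | graph; sign of average effect | **no** (Theorems 8.1, 8.2) |
| Instrument, known bound on response | average slope | yes (Theorem 5.2) |
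| Instrument, known bound on response | response curve | **no** (Theorem 7.1) |
| Instrument, unknown bound | sign of average slope | **no** (Theorem 7.1) |

Earlier negative results mostly exclude stronger kinds of success. Robins et al. [2003], Canay et al. [2013] and Shah and Peters [2020] exclude uniform guarantees, and Ritov and Bickel [1990] exclude rates. Maclaren and Nicholson [2019] and Bellot [2026] show that identified effects can be discontinuous in the observed distribution. Genin's theorem shows that discontinuity is compatible with consistency.

The closest result is due to Boeken et al. [2026], who prove that conditional independence has no consistent test with open decision regions. Their problem sets an exact null against arbitrarily weak alternatives. Here the causal alternatives are fixed and far apart, and all measurable methods are excluded.

The proofs use two familiar devices. One is hiding dependence at fine scales, as in Ritov and Bickel and in Shah and Peters. The other is forcing a method to change its verdict, as in Kelly and Mayo-Wilson [2010]. The new task is to force infinitely many changes within a single model that still satisfies the identifying assumptions.

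## 2 Technical Preliminaries

We use the framework of Genin [2021]. Each model $M$ determines an observed law $P_M$, from which we sample independently. A **question** is a countable family of disjoint sets of models, called **answers**. It is **identified** if models in different answers have different observed laws.

A **method** is a sequence of measurable maps $\lambda_n$ from samples of size $n$ to answers, with suspension of judgement permitted. We impose no condition on the boundaries of its decision regions. It is **consistent** if, in every model belonging to an answer, the chance that it outputs that answer tends to one. A question is **decidable in the limit** if it has a consistent method. An estimator is consistent if it converges in probability to its target in every model.

The following is stated as in Genin [2021, Theorem 2.1].

**Theorem 2.1** (Dembo and Peres [1994]). *An identified question is decidable in the limit if the observed laws of each answer form a countable union of weakly closed sets.*

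Say that a sequence of laws $P_m$ **imitates** $Q$ if $P_m^n(E)\to Q^n(E)$ as $m\to\infty$, for every $n$ and every measurable $E$. Bounded functions converge **weak\*** if their integrals against every integrable function converge.

**Lemma 2.2.** *A tensor product of finitely many uniformly bounded, weak\* convergent sequences converges weak\* to the product of the limits. In particular, if the densities of $P_m$ with respect to a fixed finite measure are uniformly bounded and converge weak\* to the density of $Q$, then $P_m$ imitates $Q$.*

*Proof of Lemma 2.2.* Integrals against products of integrable functions converge. These products span a dense subspace of $L^1$, and the uniform bound extends convergence to all of $L^1$. ∎

We also use the standard inequality

$$|P^n(E)-Q^n(E)|\le n\|P-Q\|_1. \tag{1}$$

## 3 Polynomial Causal Models

We first explain why the difficulty does not arise for LiNGAMs. Solving an acyclic system of polynomial structural equations expresses the observed variables as a polynomial in the noise terms, whether or not some variables are latent.

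Accordingly, a **polynomial model** is a pair $(F,\mu)$, where $F:\mathbb R^d\to\mathbb R^p$ is a polynomial map and $\mu=\mu_1\otimes\dots\otimes\mu_d$. Its observed law is that of $F(e)$ for $e\sim\mu$. Let $D_i$ be the degree of $F$ in $e_i$. We discard noise terms with $D_i=0$ and require that $\mu_i$ have more than $D_i$ support points.

Let $\mathcal N_D$ be the set of models with degree vector $D$, topologized by convergence of coefficients and weak convergence of the $\mu_i$. A question is **tame** if each answer meets each $\mathcal N_D$ in a countable union of relatively closed sets. No bound on $d$, degrees, coefficients or moments is assumed.

**Theorem 3.1.** *A tame question about polynomial models is decidable in the limit iff it is identified.*

*Proof of Theorem 3.1.* Identifiability is clearly necessary. For the converse, note that $\mathcal N_D$ is open in the separable metric space of all pairs $(F,\mu)$ with degrees at most $D$.

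Fix $(F,\mu)\in\mathcal N_D$ and an index $i$. Choose a coordinate of $F$ with degree $D_i$ in $e_i$, and let $c(e_{-i})$ be its leading coefficient. This is a nonzero polynomial of degree at most $D_j$ in each $e_j$. Hence it is nonzero at some point of $\prod_{j\ne i}\operatorname{supp}\mu_j$.

There are therefore a bounded open box $B$, a number $\kappa>0$ and a closed neighborhood $N\subset\mathcal N_D$ of $(F,\mu)$ such that, for $(F',\mu')\in N$, the coefficients of $F'$ are uniformly bounded, $|c'|\ge\kappa$ on $B$, and $\mu'_{-i}(B)\ge\kappa$. If $e_{-i}\in B$ and $|e_i|$ is large, then $|F'(e)|\ge\kappa|e_i|/2$, uniformly on $N$. By independence, for all large $R$,

$$\kappa\,\mu_i'(|e_i|\ge R)\le\mu'(|F'(e)|\ge\kappa R/2).$$

Shrink $N$ so that this holds for every $i$. If the observed laws of a sequence in $N$ converge, its noise laws are then tight, so a subsequence converges in $N$. The observed law is continuous in $(F',\mu')$. It follows that closed subsets of $N$ have weakly closed images. Countably many such neighborhoods cover each $\mathcal N_D$, so Theorem 2.1 applies. ∎

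The tightness argument extends the lemma of Kagan et al. [1973] that Genin uses for linear maps. Semialgebraic conditions on coefficients define countable unions of closed sets. Non-Gaussianity is an open condition, counting point masses as Gaussian. So Theorem 3.1, combined with identifiability of ancestry, gives the positive half of Genin's Theorem 7.1 without his bound on coefficients.

## 4 Causal Models with Proxies

Let $V$ be a vector of observed binary variables with values in $\mathcal V=\{0,1\}^p$. Let $\Delta\subset\mathbb R^{\mathcal V}$ be the simplex of laws on $\mathcal V$. Fix any $r\ge2$. We also observe proxies $W_1,\dots,W_r\in[0,1]$.

A latent confounder $U$ takes countably many values, called **strata**. Stratum $u$ has a weight $\omega_u>0$, a **local law** $s_u\in\Delta$, and probability densities $k_{u,1},\dots,k_{u,r}$ on $[0,1]$, called **channels**. Given $U$, the vector $V$ and the proxies are mutually independent. The observed density is thus

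$$p_M(v,w)=\sum_u\omega_u\,s_u(v)\prod_{i=1}^r k_{u,i}(w_i).$$

The model has **strength** $\delta$ if, for every $i$ and every summable sequence $(a_u)$,

$$\Big\|\sum_u a_uk_{u,i}\Big\|_1\ge\delta\sum_u|a_u|. \tag{2}$$

A **proxy model** is such a model with some strength $\delta>0$. Necessarily $\delta\le1$.

Condition (2) implies the two conditions on which proximal identification rests. The first is *completeness*: no nonzero summable combination of the channels vanishes. The second is the existence of *bridge functions*. For any bounded sequence $(m_u)$, the functional $\sum a_uk_{u,i}\mapsto\sum a_um_u$ has norm at most $\|m\|_\infty/\delta$. By the Hahn–Banach theorem there is $h$ with

$$E[h(W_i)\mid U=u]=m_u\ \text{ for all }u,\qquad \|h\|_\infty\le\|m\|_\infty/\delta. \tag{3}$$

Our negative results hold a fortiori under weaker assumptions.

The **type** of a model is the law $\pi=\sum_u\omega_u\delta_{s_u}$ on $\Delta$. Its mean is the marginal law of $V$. The type contains the causal information that observing $U$ would give us:

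- A model **has graph** $G$ if all its local laws are Markov and faithful to the DAG $G$. The type determines the Markov equivalence class of $G$.
- If $V=(X,Y)$ consists of a treatment and an outcome, and the local laws are strictly positive, the **average effect** is
$$\tau(\pi)=\int\big[s(Y=1\mid X=1)-s(Y=1\mid X=0)\big]\,d\pi(s).$$

When $\pi$ has finite support, group the strata by their local laws:

$$p_M(\cdot,w)=\sum_{s\in\operatorname{supp}\pi}g_s(w)\,s,\qquad g_s(w)=\sum_{u:\,s_u=s}\omega_u\prod_i k_{u,i}(w_i).$$

Call $(g_s)$ the **profile** of $M$, and note that $\int g_s=\pi(s)$. Distance between profiles is the supremum over $s$ and $w$.

A proxy model is **simple** if it has finitely many strata and polynomial channels. With finitely many strata, (2) holds for some $\delta$ iff the channels of each proxy are linearly independent.

## 5 Causal Identifiability

Proxies identify the whole type. The argument is a version of those in Hu and Schennach [2008], Kuroki and Pearl [2014] and Miao et al. [2018].

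**Theorem 5.1.** *Proxy models with the same observed law have the same type.*

*Proof of Theorem 5.1.* Fix $v_1,\dots,v_m\in\mathcal V$. Set $h_0=1$, and consider bounded solutions of

$$E\big[h_j(W_1)-\mathbf 1\{V=v_j\}h_{j-1}(W_1)\mid W_2\big]=0,\qquad j=1,\dots,m.$$

These equations involve only the observed law. Write $\tilde h(u)=E[h(W_1)\mid U=u]$. By (2) for the second proxy, the $j$th equation is equivalent to $\tilde h_j(u)=s_u(v_j)\tilde h_{j-1}(u)$ for all $u$. Solutions exist by (3), and every solution satisfies

$$E\,h_m(W_1)=\int s(v_1)\cdots s(v_m)\,d\pi(s).$$

So the observed law determines every moment of $\pi$, and these determine a law on $\Delta$. ∎

If a bound on the bridge function is known, identification also yields an estimator.

**Theorem 5.2.** *Let $W,Z\in[0,1]$ and $R,S,B$ be observed, with $R$ integrable and $S,B$ bounded. Fix $L>0$. Consider all laws such that*

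1. *$E[R-Sh(W)\mid Z]=0$ for some $h$ with $|h|\le L$;*
2. *every bounded $h_0$ with $E[Sh_0(W)\mid Z]=0$ has $E[Bh_0(W)]=0$.*

*Then $\theta=E[Bh(W)]$ has a consistent estimator on this class.*

*Proof of Theorem 5.2.* List the rational-valued dyadic step functions as $q_1,q_2,\dots$. Put $\rho_k=E\,|E[Sq_k(Z)-B\mid W]|$. By condition 1,

$$|E[Rq_k(Z)]-\theta|=|E[h(W)(Sq_k(Z)-B)]|\le L\rho_k.$$

Also $\inf_k\rho_k=0$. Otherwise the Hahn–Banach theorem would separate $E[B\mid W]$ from the closed span of the $E[Sq_k(Z)\mid W]$ in $L^1$, by a bounded $h_0$ violating condition 2.

Partition $[0,1]$ into about $\sqrt n$ equal dyadic intervals $I$. Let $\hat\rho_k$ be the sum over $I$ of the absolute sample means of $(Sq_k(Z)-B)\mathbf 1\{W\in I\}$. Its expected sampling error is $O(n^{-1/4})$ by Cauchy–Schwarz. Its population version tends to $\rho_k$ by martingale convergence. So $\hat\rho_k$ is consistent for each $k$.

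For each $j$, take the least $k\le n$ with $L\hat\rho_k<2^{-j}$, or $k=1$ if there is none. Let $C_{n,j}$ be the closed interval of radius $2^{1-j}$ around the sample mean of $Rq_k(Z)$. For fixed $j$, the selected $k$ lies in a fixed finite set with probability tending to one. Hence $\theta\in C_{n,j}$ with probability tending to one.

Output the least point of $C_{n,1}\cap\dots\cap C_{n,J}$, for the largest $J\le n$ making this set nonempty. For every fixed $j$, the output is within $2^{2-j}$ of $\theta$ with probability tending to one. ∎

For proxy models of known strength $\delta$, take $(W,Z)=(W_1,W_2)$, $S=\mathbf 1\{X=x\}$, $R=SY$, $B=1$ and $L=1/\delta$. The two conditions follow from (3) and (2), respectively. So the average effect can be estimated consistently when $\delta$ is known.

## 6 The Topology of Proxy Models

We now show that a small modification of a simple model can imitate a model of a very different type, at almost no cost in strength.

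For $0\le b\le l$, let $\beta_{l,b}(x)=(l+1)\binom lb x^b(1-x)^{l-b}$. These are linearly independent probability densities on $[0,1]$. For $b\in\{0,\dots,l\}^r$, put $\beta_{l,b}(w)=\prod_i\beta_{l,b_i}(w_i)$. The following fact goes back to Bernstein.

**Lemma 6.1.** *A polynomial $g$ that is strictly positive on $[0,1]^r$ has strictly positive coefficients in the basis $(\beta_{l,b})_b$ for all large $l$.*

*Proof of Lemma 6.1.* The coefficient of $\beta_{l,b}/(l+1)$ in $x^k$ is $\binom bk/\binom lk=(b/l)^k+O(1/l)$, uniformly in $b$. Hence the coefficient of $\beta_{l,b}/(l+1)^r$ in $g$ is $g(b/l)+O(1/l)$. ∎

Let $M$ be simple, of type $\pi$. A finitely supported type $\pi'$ is **compatible** with $M$ if the supports of $\pi$ and $\pi'$ have the same linear span, and there are strictly positive polynomials $g'_{s'}$ on $[0,1]^r$ with

$$p_M(\cdot,w)=\sum_{s'\in\operatorname{supp}\pi'}g'_{s'}(w)\,s',\qquad\int g'_{s'}=\pi'(s').$$

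This does not conflict with Theorem 5.1, since $(g'_{s'})$ need not be the profile of any model satisfying (2).

**Lemma 6.2.** *Let $M$ be simple, with type $\pi$, strength $\delta$ and strictly positive profile $(g_s)$. Let $\pi'$ be compatible with $M$, and let $0<\gamma<\delta$. There are a simple model $M'$ of type $\pi'$ and simple models $M_m$ of type $\pi$ such that:*

1. *the $P_{M_m}$ imitate $P_{M'}$;*
2. *each $M_m$ arises from $M$ by multiplying all weights by $1-\varepsilon$, where $0<2\varepsilon\le\gamma$, and adding new strata;*
3. *each $M_m$ has strength $\delta-\gamma$, and its profile is within $\gamma$ of $(g_s)$.*

*Proof of Lemma 6.2.* **Step 1: the rival model.** By Lemma 6.1, write $g'_{s'}=\sum_ba_{s'b}\beta_{l,b}$ with all $a_{s'b}>0$. Number the pairs $(s',b)$ by $\nu=1,\dots,N'$. For $t\in[0,1]$, give stratum $\nu=(s',b)$ the weight $a_{s'b}$, the local law $s'$ and the channels

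$$(1-t)\beta_{l,b_i}+t\beta_{N',\nu},\qquad i=1,\dots,r.$$

For each $i$, the Gram determinant of these channels is a polynomial in $t$ that is nonzero at $t=1$. So for every sufficiently small $t>0$ we obtain a simple model $M'_t$ of type $\pi'$. Call its profile $(g'^{\,t}_{s'})$.

**Step 2: rewriting the rival.** Since the spans agree, we can write $s'=\sum_sL_{s's}\,s$, summing over $\operatorname{supp}\pi$. Then

$$p_{M'_t}(\cdot,w)=\sum_s\big(g_s(w)+h^t_s(w)\big)s,\qquad h^t_s=\sum_{s'}L_{s's}\big(g'^{\,t}_{s'}-g'_{s'}\big).$$

Each $h_s^t$ has integral zero and degree at most $\max(l,N')$ in each variable. Its coefficients tend to zero with $t$.

Fix $l^*\ge\max(l,N')$ such that every $g_s$ has positive coefficients in the basis $(\beta_{l^*,b})$. For any $\varepsilon>0$, and all sufficiently small $t$ depending on $\varepsilon$, the polynomials $\varepsilon g_s+h^t_s$ also have positive coefficients. Thus

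$$g_s+h_s^t=(1-\varepsilon)g_s+\sum_bc_{sb}\,\beta_{l^*,b},\qquad c_{sb}>0,\qquad\sum_bc_{sb}=\varepsilon\pi(s). \tag{4}$$

The set of pairs $(s,b)$ in (4) depends on neither $\varepsilon$ nor $t$. We choose these two numbers last.

**Step 3: new channels.** Let $K$ bound all channels of $M$. For each pair $(s,b)$, choose a continuous, nonnegative, 1-periodic function $\psi_{sb}$ with mean one. Choose them with disjoint supports, of total measure at most $\gamma/(4K)$ in $[0,1]$.

Let $k^m_{sb,i}$ be the probability density proportional to $\beta_{l^*,b_i}(x)\psi_{sb}(mx)$. Since $\psi_{sb}(m\,\cdot)\to1$ weak\*, the normalizing constants tend to one, and $k^m_{sb,i}\to\beta_{l^*,b_i}$ weak\*.

Fix a proxy $i$. Its new channels have disjoint supports, contained in a set $A$ of measure at most $\gamma/(4K)$. Let $f$ be a combination of its old channels with coefficient vector $a$, and $f'$ a combination of its new channels with coefficient vector $a'$. Then

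$$\|f+f'\|_1\ge\|f\|_1+\|f'\|_1-2\int_A|f|\ge(\delta-\gamma/2)\|a\|_1+\|a'\|_1.$$

So the old and new channels together satisfy (2) with constant $\delta-\gamma/2$.

Replace each new channel by a polynomial density uniformly within $1/m$ of it. This preserves the weak\* limits and costs at most $1/m$ in (2). For large $m$, the combined family therefore has strength $\delta-\gamma$. The new channels are bounded by a constant $H$ that does not depend on $m$, $\varepsilon$ or $t$.

**Step 4: weights.** Choose $\varepsilon\le\gamma/2$ with $\varepsilon(\max_s\|g_s\|_\infty+H^r)\le\gamma$. Then choose $t$ small enough for Step 1 and (4), and put $M'=M'_t$.

For large $m$, form $M_m$ by multiplying the weights of $M$ by $1-\varepsilon$ and adding one stratum for each $(s,b)$. That stratum has weight $c_{sb}$, local law $s$ and the channels from Step 3. By (4), $M_m$ has type $\pi$. Claims 2 and 3 follow from Step 3 and the choice of $\varepsilon$.

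By Lemma 2.2 and (4), the profiles of the $M_m$ converge weak\* to $(g_s+h_s^t)$. Hence the uniformly bounded densities $p_{M_m}$ converge weak\* to $p_{M'}$, and Lemma 2.2 gives claim 1. ∎

The rival $M'$ may have very weak proxies. The imitating models retain almost the original strength, which lets us repeat the construction infinitely often.

**Theorem 6.3.** *Let $M_0$ be simple, with type $\pi$ and strength $\delta$. Let $\gamma>0$ be smaller than both $\delta$ and the minimum of its profile. Let $\pi_1,\pi_2,\dots$ be compatible with every simple model of type $\pi$ whose profile is within $\gamma$ of that of $M_0$. For each $j$, let $(E_{j,n})_n$ be events with $P^n_{M'}(E_{j,n})\to1$ for every simple $M'$ of type $\pi_j$.*

*Then there are a proxy model $M$ of type $\pi$ and sample sizes $n_1<n_2<\cdots$ such that*
$$P_M^{n_j}(E_{j,n_j})\to1.$$
*The model has strength $\delta-\gamma$, polynomial channels, and a continuous profile within $\gamma$ of that of $M_0$.*

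*Proof of Theorem 6.3.* Put $n_0=1$. Given $M_{j-1}$ and $n_{j-1}$, apply Lemma 6.2 with $\pi'=\pi_j$ and tolerance $\gamma_j=2^{-j}\gamma/n_{j-1}$. Choose $n_j>n_{j-1}$ such that the rival gives $E_{j,n_j}$ probability greater than $1-2^{-j}$. By imitation, one of the imitating models does too. Call it $M_j$. Since $\sum_j\gamma_j\le\gamma$, the hypotheses of Lemma 6.2 persist at every stage.

Channels and local laws never change once they are introduced. At stage $j$, the weight vector moves by $2\varepsilon_j\le\gamma_j$ in $\ell^1$, so the weights converge in $\ell^1$. Each limiting weight is positive, because $\prod_j(1-\varepsilon_j)>0$. Let $M$ consist of all the strata with their limiting weights. It has type $\pi$.

Every finite set of its strata occurs in some $M_j$. So (2) holds with constant $\delta-\gamma$ for finitely supported sequences, and hence for summable ones. The profiles converge to that of $M$ in $L^1$. They also converge uniformly, which gives a continuous version within the stated distance.

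Finally, $\|P_M-P_{M_j}\|_1\le\sum_{i>j}\gamma_i\le2^{-j}/n_j$. By (1), $P_M^{n_j}(E_{j,n_j})\ge1-2^{1-j}$. ∎

It remains to supply compatible types. When $V=(X,Y)$ has marginal law $\bar s$, the bounds of Manski [1990] confine the average effect to

$$\mathcal I(\bar s)=\big[-\bar s(1,0)-\bar s(0,1),\ \ \bar s(1,1)+\bar s(0,0)\big].$$

This interval has length one and makes no use of proxies.

**Lemma 6.4.** *Let $C$ be a compact set of strictly positive vectors in $\mathbb R^{\mathcal V}$, and let $\bar s\in C\cap\Delta$. Call a type* wide *if it has mean $\bar s$, its support is a basis of $\mathbb R^{\mathcal V}$ consisting of strictly positive laws, and every vector of $C$ has positive coordinates in that basis.*

1. *For every DAG $G$, some wide type has graph $G$.*
2. *If $V=(X,Y)$, every point of $\mathcal I(\bar s)$ is a limit of average effects of wide types.*

*Proof of Lemma 6.4.* For each $v$, take a strictly positive law $s^v$ close to the point mass at $v$. The matrix with columns $s^v$ is then close to the identity. So the $s^v$ form a basis in which all vectors of $C$ have positive coordinates. The coordinates of $\bar s$ sum to one and define a wide type.

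For claim 1, every point mass factorizes according to $G$. Unfaithful conditional probability tables form a Lebesgue null set [Meek, 1995], so the $s^v$ can be chosen Markov and faithful to $G$.

For claim 2, fix $c_0,c_1\in(0,1)$. Under $s^{(x,y)}$, let
$$P(X=x)=P(Y=y\mid X=x)=1-\eta,\qquad P(Y=1\mid X=1-x)=c_{1-x}.$$
As $\eta\to0$, the weights tend to $\bar s(x,y)$, and the average effect tends to
$$\bar s(1,1)+c_1\bar s(X=0)-\bar s(0,1)-c_0\bar s(X=1).$$
These values fill the interior of $\mathcal I(\bar s)$. ∎

## 7 Instrumental Variables

The same obstruction arises in the model of Newey and Powell [2003],

$$Y=f(X)+e,\qquad E[e\mid Z]=0.$$

The instrument $Z$ is **complete** if the only integrable $h$ with $E[h(X)\mid Z]=0$ is zero. Completeness identifies $f$.

We work in a small subclass. In an **instrumental model**, the instrument is complete and $f$ is continuous. Both $X$ and $Z$ are uniform on $[0,1]$, with a continuous joint density taking values in $[\frac12,\frac32]$. Given $(X,Z)$, the outcome is Gaussian with bounded mean and unit variance. Define the **average slope**

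$$\theta(f)=-2\int_0^1f(x)\cos(\pi x)\,dx.$$

For smooth $f$ this equals $\frac2\pi\int_0^1f'(x)\sin(\pi x)\,dx$. If a bound on $|f|$ is known, Theorem 5.2 estimates it consistently, with $W=X$, $S=1$, $R=Y$ and $B=-2\cos(\pi X)$.

**Theorem 7.1.** *Among instrumental models:*

1. *the question whether $\theta(f)=1$ or $\theta(f)=-1$ is not decidable in the limit;*
2. *even if $|f|\le1$ is known, no estimator of $f$ is consistent in $L^1$.*

*Proof of Theorem 7.1.* Put $\phi_k(x)=\cos(\pi kx)$ and $\hat h_k=2\int h\phi_k$ for $k\ge1$. Let $A$ be an infinite matrix with finitely many nonzero entries in each row and $\sum|A_{kl}|\le\frac14$. Give $(X,Z)$ the density

$$q_A(x,z)=1+2\sum_{k,l\ge1}A_{kl}\,\phi_k(z)\phi_l(x).$$

Then $E[h(X)\mid Z]=\int h+\sum_k(A\hat h)_k\phi_k(Z)$. Since $\hat h$ is bounded for integrable $h$, the instrument is complete whenever $Av=0$ has no nonzero bounded solution. Write $(A,f)$ for the model in which $Y=E[f(X)\mid Z]+N$, with $N$ an independent standard Gaussian.

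Start from the matrix given by $(Av)_k=\sigma_k(2v_k-v_{k+1})$, where $\sigma_k=4^{-k-2}$. Its absolute entries sum to $\frac1{16}$. We maintain three properties:

- $f$ is a cosine polynomial;
- $A$ differs from the starting matrix in finitely many entries;
- the solutions of $Av=0$ are the multiples of one sequence $v$, with $v_1=1$ and no zero entry.

The entries of $v$ eventually double at each step. So the instrument is complete, and $\sigma_kv_k\to0$.

**The rival.** Take $K$ larger than the frequencies of $f$ and the indices of all altered entries. Put $d_K=\sum_{k\le K}v_k\phi_k$. Then $A\hat d_K=2\sigma_Kv_K\mathbf e_K$, where $\mathbf e_K$ is the $K$th unit sequence. For $0<c\le2$, the rival is $(A,f+cd_K)$. Set $b=2c\sigma_Kv_K$ and $t=\sqrt{|b|}$. Note that $t\to0$ as $K\to\infty$, uniformly in $c$.

**The imitation.** For $m>K+1$, let $A_m$ be $A$ with $b/t$ added to entry $(K,m)$, and let $f_m=f+t\phi_m$. Then

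$$A_m\widehat{f_m}=A\hat f+b\,\mathbf e_K+tA\mathbf e_m.$$

Since $\|A\mathbf e_m\|_1\to0$, the mean of $Y$ given $Z$ converges uniformly to that of the rival. Replacing it by the rival's mean therefore changes the observed law by $o(1)$ in $L^1$. Also $q_{A_m}\to q_A$ weak\*, by the Riemann–Lebesgue lemma. By Lemma 2.2 and (1), the models $(A_m,f_m)$ imitate the rival.

For $t\le1$, both the density of $(X,Z)$ and the mean of $Y$ are uniformly within $2t$ of those in $(A,f)$. So the observed law has moved by at most $4t$ in $L^1$.

The three properties persist. Indeed, suppose $A_mv'=0$ and $v'_1=a$. The rows below $K$ involve only the first $K$ entries, and any solution of these rows extends by doubling to a solution for $A$. Hence $v'_k=av_k$ for $k\le K$. The rows above $K$ force doubling from index $K+1$ onward. Row $K$ then reads

$$2\sigma_Kv'_K=\big(\sigma_K-2^{m-K-1}b/t\big)v'_{K+1},$$

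and the factor in parentheses is nonzero for large $m$.

**Iteration.** Suppose a consistent method exists, and put $n_0=1$. At stage $j$, choose $K_j$ so large that $|v_{K_j}|\ge j$ and $t_j\le2^{-j-3}/n_{j-1}$. Choose $n_j>n_{j-1}$ at which the method succeeds for the rival with probability greater than $1-2^{-j}$. Pass to an imitating model in which that same event has probability greater than $1-2^{-j}$.

Since $\sum t_j\le\frac18$, the matrices converge absolutely to an admissible $A_\infty$, and the functions converge uniformly to a continuous $f_\infty$. The rows below $K_j$ never change from stage $j$ onward. So every solution of $A_\infty v'=0$ is determined by $v_1'$ and satisfies $|v'_{K_j}|\ge j|v'_1|$ for all $j$. The limiting instrument is therefore complete. By (1), in $(A_\infty,f_\infty)$ the $j$th event has probability at least $1-2^{1-j}$.

For claim 1, start with $f=-\phi_1$ and take $c=2$. Every rival has $\theta=-1$, whereas $\theta(f_\infty)=1$. So the method fails in the limiting model.

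For claim 2, start with $f=0$ and take $c=1/(2\sum_{k\le K}|v_k|)$. All functions in the construction are then bounded by one. As $K\to\infty$, $c|v_K|\to\frac14$, so we may require $\|cd_K\|_1\ge c|v_K|/2\ge\frac1{10}$. Let success mean an estimate within $\frac1{20}$ of the rival's function. In the limiting model, the error at sample size $n_j$ is at least $\frac1{20}-\sum_{i\ge j}t_i$ with probability tending to one. ∎

## 8 Main Result and Discussion

We can now say exactly which pairs of finitely supported types can be distinguished in the limit. Let $\mathcal M_\pi$ be the set of proxy models of type $\pi$.

**Theorem 8.1.** *Let $\pi\ne\pi'$ be finitely supported types. For any number $r\ge2$ of proxies, the question $\{\mathcal M_\pi,\mathcal M_{\pi'}\}$ is identified. It is decidable in the limit iff $\pi$ and $\pi'$ have different means or their supports have different linear spans.*

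*Proof of Theorem 8.1.* Identifiability is Theorem 5.1. If the means differ, the sample frequencies of $V$ decide the question.

If the spans differ, then after exchanging the types if necessary, some $f\in\mathbb R^{\mathcal V}$ is orthogonal to $\operatorname{supp}\pi$ but not to $\operatorname{supp}\pi'$. The function $x\mapsto E[f(V)\mathbf 1\{W_1\le x\}]$ has derivative $\sum_u\omega_u\langle f,s_u\rangle k_{u,1}$. It vanishes for type $\pi$ and, by (2), is nonzero for type $\pi'$. Its sample version converges in $L^2[0,1]$ at rate $n^{-1/2}$. Comparing the norm of the sample version with $n^{-1/4}$ gives a consistent method.

Now suppose the means and spans agree. Write $s=\sum_{s'}L_{ss'}s'$ for $s\in\operatorname{supp}\pi$. Given a simple model of type $\pi$ with profile $(g_s)$, put

$$g'_{s'}=\pi'(s')+\sum_sL_{ss'}\big(g_s-\pi(s)\big).$$

Then $\int g'_{s'}=\pi'(s')$, and equality of the means gives $\sum g'_{s'}s'=\sum g_ss$. So $\pi'$ is compatible with every such model whose profile is sufficiently close to the constants $\pi(s)$.

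Models of that kind exist. Take one stratum for each $s$, with channels $1-t+t\beta_{l,\nu(s)}$, where the indices $\nu(s)$ are distinct and $t>0$ is small. The Gram determinant argument of Lemma 6.2 gives linear independence.

Let $\lambda$ be consistent on $\mathcal M_{\pi'}$. Apply Theorem 6.3 to this model, with small $\gamma$, with $\pi_j=\pi'$ and with $E_{j,n}=\{\lambda_n=\mathcal M_{\pi'}\}$. It yields a model of type $\pi$ in which $\lambda$ is inconsistent. ∎

By Lemma 6.4, any two DAGs are the graphs of types with the same mean and full span. So *no two Markov equivalence classes can be distinguished in the limit*, although all of them are identified. Taking $\bar s$ uniform in the same lemma gives the example in the Introduction. The next theorem shows how far a method can be led astray.

**Theorem 8.2.** *Let $M_0$ be a simple model with a strictly positive profile, whose local laws are strictly positive and span $\mathbb R^{\mathcal V}$. In each case below, $M$ can be chosen with the same type as $M_0$, with arbitrarily small loss of strength, and with a continuous observed density arbitrarily close to that of $M_0$ in the uniform norm.*

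1. *Suppose $M_0$ has a graph, and $\lambda$ converges to the Markov equivalence class in every simple model that has a graph. Then in some proxy model $M$,*
$$\limsup_n P^n_M(\lambda_n=\mathcal G)=1\quad\text{for every Markov equivalence class }\mathcal G.$$
2. *Suppose $V=(X,Y)$ has marginal law $\bar s$ in $M_0$, and $\hat\tau_n$ is consistent for the average effect in simple models with strictly positive local laws. Then in some proxy model $M$, every point of $\mathcal I(\bar s)$ is the limit in probability of a subsequence of $\hat\tau_n$.*

*Proof of Theorem 8.2.* Take $\gamma$ small. For all models of the same type as $M_0$ with profiles within $\gamma$ of its profile, the vectors $p_M(\cdot,w)$ and their integral $\bar s$ lie in one compact set $C$ of strictly positive vectors. Every type that is wide for $C$ is compatible with every such simple model. To see this, let the $g'_{s'}(w)$ be the coordinates of $p_M(\cdot,w)$ in its support.

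For claim 1, list the equivalence classes as $\mathcal G_1,\mathcal G_2,\dots$, repeating each infinitely often. By Lemma 6.4, choose a wide type $\pi_j$ with a graph in $\mathcal G_j$. Apply Theorem 6.3 with $E_{j,n}=\{\lambda_n=\mathcal G_j\}$.

For claim 2, take a dense sequence $(x_j)$ in $\mathcal I(\bar s)$ and wide types with $|\tau(\pi_j)-x_j|<1/j$. Apply Theorem 6.3 with $E_{j,n}=\{|\hat\tau_n-\tau(\pi_j)|<1/j\}$. ∎

These results locate the difference between LiNGAMs and proxy models. In Genin's setting the number of confounders is unknown, but the number needed to explain the data can itself be learned in the limit. Proxy strength cannot be handled in that way. Suppose a data-dependent integer bound on $1/\delta$ were bounded in probability and valid with probability tending to one. Inserting it into Theorem 5.2 would give a consistent estimator, contradicting Theorem 8.2. So knowing that the bridge functions are bounded is not enough, whereas knowing a bound is. There is a deterministic parallel in Bakushinskii [1984], who showed that ill-posed equations cannot be regularized without knowledge of the noise level.

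The negative results have limits. The model in which a method fails depends on the method, as it must. It has infinitely many strata, and its observed density has no prescribed modulus of continuity. There is thus no conflict with consistency theorems that assume a finite confounder or a specified function class for the bridge. Theorem 7.1 concerns the usual mean-independence restriction on the instrument, and we do not know whether it survives full independence of $e$ and $Z$.

Restrictions on function classes are often introduced after identification, as regularity conditions for a particular estimator. For proxies and instruments, some assumption beyond the identifying ones is necessary for any consistent method to exist. It therefore needs the same substantive defence as the identifying assumptions do.

## References

A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24, 1984.

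A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185, 2026.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

I. A. Canay, A. Santos, and A. M. Shaikh. On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81, 2013.

Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119, 2024.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

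A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.

O. J. Maclaren and R. Nicholson. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826, 2019.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 2003.

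Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 1990.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.
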